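# Closed-Form Gaussian Moment Matching: a Liouville Theorem for Activations and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Lin (2026) computed the Gaussian means and covariances of five activation functions using little more than Stein's identity and the equation $\phi'+x\phi=0$. We ask which functions have closed-form Gaussian moments by any method, and answer the question in every dimension. The Gaussian mean of $f$ is expressible by algebraic operations, exponentials and antiderivatives if and only if $f$ is reduced to zero by finitely many rounds of operators $\alpha\nabla+\beta x+\gamma$. It follows that an activation with a closed-form mean has a closed-form covariance. It also follows that logistic, tanh, softplus, SiLU, RMS normalization, and the deeper neurons of probit, GeLU and sine networks have no closed-form mean. We further prove that the bivariate normal CDF cannot be eliminated from the known covariance formulas, and that the logistic and softmax means satisfy no algebraic differential equation at any fixed covariance.

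## 1 Introduction

Why do probit and GeLU have exact moment formulas, when logistic and SiLU, whose graphs look almost the same, have only approximations? Moment matching needs the mean and covariance of a layer under an arbitrary Gaussian input. Formulas for these have been found one activation at a time, most recently by Kuang and Lin (2026), who treat probit, GeLU, ReLU, Heaviside and sine and leave softmax open. A failed search, however, does not show that no formula exists.

There are two tasks: (i) decide which activations have closed-form moments, and (ii) decide the same for multivariate functions, including entire networks. One criterion settles both. Table 1 lists some consequences.

| Function | Closed form? | Reason |
|---|---|---|
| Heaviside; ReLU | yes | killed by $x\nabla$; by $x\nabla^2$ |
| probit; GeLU | yes | killed by $(\nabla+x)\nabla$; by $(\nabla+x)^3\nabla^2$ |
| sine | yes | killed by $(\nabla-i)(\nabla+i)$ |
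| ELU | yes | killed by $x(\nabla-1)\nabla^2$ |
| arctan | yes | killed by $\nabla(x-i)(x+i)\nabla$ |
| softsign, rational, sinc | yes | Corollary 4.2 |
| deep ReLU or Heaviside networks | yes | Corollary 5.1 |
| logistic, tanh, softplus, SiLU, Mish | **no** | Example 3, Theorem 7.2 |
| RMS normalization | **no** | Example 4 |
| softmax | **no** | Theorem 7.2 |
| deep probit, GeLU or sine neurons | **no** | Corollary 5.1 |

*Table 1. Existence of closed-form Gaussian moments. Here $\nabla=d/dx$, and the rightmost factor acts first.*

**Contribution.** We characterize the functions on $\mathbb R^n$ whose Gaussian mean has a closed form, assuming only measurability and exponential growth (Theorem 4.1). The answer does not change if arbitrary meromorphic functions of the covariance are allowed in the formula. Two further theorems treat a narrower and a much wider meaning of "closed form."

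**Related work.** Exact formulas for particular activations go back at least to Frey and Hinton (1999). Han et al. (2022) collect zero-mean cases. Kuang and Lin (2026) and, for ReLU, Thompson and McCrory (2026) allow general means. Wright et al. (2024) give an infinite series for general activations. Logistic and softmax moments are routinely approximated (Daunizeau, 2017), and the tanh moments are described as having no closed form (Wieczorek et al., 2026). We know of no published proof of such statements.

The closest general result is due to Koyama and Takemura (2015) and was applied to activations by Sakoda and Takayama (2024): if $f$ is holonomic, so are its Gaussian integrals. In one variable, holonomic means satisfying a linear ODE with polynomial coefficients. Sakoda and Takayama note that the logistic function is not holonomic. This does not decide our question, since elementary functions need not be holonomic and holonomic functions need not have closed forms. Our sufficiency proof uses the same transfer of differential operators. The main work is necessity. Buchstaber and Netay (2014) construct differentially algebraic solutions of the heat equation from an ansatz, whereas we must account for every possible formula.

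The proofs borrow three classical ideas. Induction on logarithmic derivatives along a tower of fields is Liouville's method (Ritt, 1948). The pole calculation in Lemma B.1 is the Painlevé test for Burgers' equation (Weiss et al., 1983). Theorem 7.2 combines a known recurrence for the logistic-normal integral (Pirjol, 2013) with the telescoping criterion of Hardouin and Singer (2008, Proposition 3.1), which we reprove in the form needed. For integration in terms of error functions, the setting of Theorem 7.1, see Cherry (1985) and Singer et al. (1985).

**Roadmap.** §2 states the problem and the criterion, and §3 illustrates the criterion. §4 gives the classification, and §5 applies it to deep networks. §6 discusses its scope, and §7 varies the meaning of closed form. Full proofs are in the appendices.

## 2 Closed forms and iterated Gaussian equations

Every function $f:\mathbb R^n\to\mathbb C$ whose moments we take is measurable and satisfies $|f(x)|\le Ce^{C|x|}$ for some $C$. Functions that agree almost everywhere are identified. Write
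$$M_f(\mu;\Sigma)=\mathbb E f(X),\qquad X\sim\mathcal N(\mu,\Sigma).$$
This is holomorphic near every real point with $\Sigma\succ0$. For $n=1$ we write $\nu$ for $\Sigma$. The standard normal density and CDF are $\phi$ and $\Phi$, and $\Phi_2$ is the bivariate CDF.

By Kuang and Lin (2026), the moments of a residual layer $\sigma(Ax+b)+Cx+d$ are determined by
$$M_\sigma,\qquad K_\sigma=\operatorname{Cov}(\sigma(X_1),\sigma(X_2)),\qquad L_\sigma=\operatorname{Cov}(\sigma(X_1),X_2).$$

**Definition 2.1.** A function of $(\mu,\Sigma)$ has a *closed form* if it is Liouvillian. That is, on some complex polydisc $U$ centered at a real point with $\Sigma\succ0$, it belongs to the last of a tower of fields of meromorphic functions
$$\mathbb C(\mu,\Sigma)=k_0\subset k_1\subset\dots\subset k_N,\qquad k_{j+1}=k_j(\theta),$$
in which each $\theta$ is one of the following:

- *algebraic* over $k_j$;
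- *primitive*: every first partial derivative of $\theta$ lies in $k_j$;
- *exponential*: $\theta\neq0$, and every first partial derivative of $\theta$, divided by $\theta$, lies in $k_j$.

It has a *weak closed form* if this holds after adjoining to $k_0$ all meromorphic functions of $\Sigma$ alone.

Closed forms include all finite expressions in $\exp$, $\log$, roots, trigonometric functions and their inverses, $\Phi$, $\Phi_2$ and Owen's $T$. Formulas with case distinctions are covered, since only one open set is required.

**Problem 1.** For which $f:\mathbb R^n\to\mathbb C$ does $M_f$ have a closed form?

**Problem 2.** For which activations do $M_\sigma$, $K_\sigma$ and $L_\sigma$ all have closed forms?

Let $\mathcal W$ be the ring of differential operators in $x\in\mathbb R^n$ with complex polynomial coefficients. It acts on distributions.

**Definition 2.2.** A *Gaussian system* is a vector of operators
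$$Y=(Y_1,\dots,Y_n)^\top=\alpha\nabla+\beta x+\gamma,\qquad \alpha,\beta\in\mathbb C^{n\times n},\quad\gamma\in\mathbb C^n,$$
such that $\det(\alpha+\beta\Sigma)$ is not identically zero on symmetric matrices $\Sigma$. In any $\mathcal W$-module, the element $0$ has *height* $0$. An element $g$ has height at most $h+1$ if, for some Gaussian system $Y$, each $Y_ig$ has height at most $h$. Elements of finite height are called *solvable*.

For $n=1$ the determinant condition says $(\alpha,\beta)\ne(0,0)$. The prototype is $\nabla+x$, which kills $\phi$. The next two lemmas are proved in Appendix A.

**Lemma 2.3.**

1. The solvable elements of a $\mathcal W$-module form a submodule.
2. Let $\pi$ be a $\mathcal W$-linear map whose kernel consists of solvable elements. If $\pi(g)$ is solvable, so is $g$.
3. If the distributions $g(x)$ and $h(x')$ are solvable, so is $g(x)h(x')$.

Put $\partial_i=\partial/\partial\mu_i$ and $\partial=(\partial_1,\dots,\partial_n)^\top$. Put $D_{ii}=2\,\partial/\partial\Sigma_{ii}$, and $D_{ij}=D_{ji}=\partial/\partial\Sigma_{ij}$ for $i<j$. Call $v$ *caloric* if
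$$D_{ij}v=\partial_i\partial_jv\quad\text{for all }i,j.\tag{1}$$

**Lemma 2.4 (Stein's identity as a module map).** The substitution
$$\nabla\mapsto\partial,\qquad x\mapsto\mu+\Sigma\partial\tag{2}$$
defines an action of $\mathcal W$ on functions of $(\mu,\Sigma)$ that preserves (1). On finite sums of derivatives of exponentially bounded functions, $f\mapsto M_f$ is an injective $\mathcal W$-linear map into caloric functions.

## 3 Explicit examples

**Example 1 (GeLU).** For $\sigma=x\Phi$ we have $\sigma''=(2-x^2)\phi$. Since $(\nabla+x)(p\phi)=p'\phi$, three further steps give zero.

**Example 2 (polyhedra).** Let $m_E$ be $d$-dimensional volume on a $d$-dimensional polyhedron $E\subset\mathbb R^n$. Take $d$ independent derivatives tangent to $E$ and $n-d$ independent affine functions vanishing on $E$. These form a Gaussian system, because the rows of $\alpha+\beta$ are a basis. By the divergence theorem, the system sends $m_E$ to linear combinations of the volume measures of the facets of $E$. Induction on $d$ and Lemma 2.3 show that $m_E$ is solvable. Hence so is every function that is piecewise polynomial on finitely many polyhedra.

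**Example 3 (infinitely many poles).** A solvable function of one variable satisfies a nonzero linear ODE with polynomial coefficients. A meromorphic continuation of it therefore has finitely many poles. This excludes logistic, tanh, SiLU and Mish. It excludes softplus, whose derivative is logistic. It also excludes the usual tanh approximation to GeLU.

**Example 4 (RMS normalization).** Let $f(x)=x_1(\epsilon+|x|^2)^{-1/2}$ with $\epsilon>0$. If $f$ were solvable, some nonzero $g\in\mathcal Wf$ would satisfy $Yg=0$ for a Gaussian system $Y$. This $g$ is real analytic.

If $\alpha$ is singular, a linear combination of the $Y_i$ is multiplication by a nonconstant affine function, which forces $g=0$. If $\alpha$ is invertible, then $g=e^q$ for a polynomial $q$ of degree at most two. But $g$ is a rational multiple of $\sqrt{\epsilon+|x|^2}$, so it is algebraic and nonconstant, which $e^q$ cannot be. Thus $f$ is not solvable, although it is holonomic.

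## 4 Classification of closed-form moments

**Theorem 4.1.** For $f:\mathbb R^n\to\mathbb C$, the following are equivalent:

- (a) $M_f$ has a closed form.
- (b) $M_f$ has a weak closed form.
- (c) $f$ is solvable as a distribution.

The implication from (c) to (a) is constructive. Lemma 2.4 gives
$$(\alpha+\beta\Sigma)\,\partial M_f+(\beta\mu+\gamma)M_f=M_{Yf}.\tag{3}$$
Together with (1), this recovers $M_f$ from the $M_{Y_if}$ using one exponential and one primitive.

For the converse, the logarithmic derivatives of a caloric function satisfy Burgers' equation. This prevents branching and forces every pole to come from a simple zero of the function. The last transcendental in a formula can then enter only polynomially, and Gaussian systems remove it one degree at a time. Appendix B gives the details.

**Corollary 4.2.** For an activation $\sigma:\mathbb R\to\mathbb R$, the following are equivalent:

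- (a) $M_\sigma$ has a closed form.
- (b) $M_\sigma$, $K_\sigma$, $L_\sigma$ and all mixed moments $\mathbb E\prod_{i=1}^n X_i^{a_i}\sigma(X_i)^{b_i}$ have closed forms.
- (c) As a distribution, $\sigma$ satisfies an equation
$$(\alpha_m\nabla+\beta_mx+\gamma_m)\cdots(\alpha_1\nabla+\beta_1x+\gamma_1)\,\sigma=0,\qquad(\alpha_j,\beta_j)\neq(0,0).$$
- (d) Finitely many points divide $\mathbb R$ into intervals, on each of which $\sigma$ is a finite sum of iterated integrals
$$G_0\int G_1\int\cdots\int G_m,\qquad G_j=R_je^{q_j}.$$
Here $R_j\in\mathbb C(x)$ has no pole in the interval, and $q_j\in\mathbb C[x]$ has degree at most two.

The proof is in Appendix C. In particular, whether a residual layer admits exact moment matching in closed form is decided by the mean of a single neuron.

## 5 Application to deep networks

Layerwise moment matching is an approximation beyond the first layer. Could some longer formula give the true moments?

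**Corollary 5.1.** Consider a feedforward or residual network with fixed weights and Gaussian input.

1. With ReLU or Heaviside activation, all moments of all neurons have closed forms.
2. With probit, GeLU or sine activation, let $\sigma(h(x))$ be a neuron whose pre-activation $h$ is not a polynomial in the network input. Then its mean has no closed form, even in the weak sense.

Part 1 also follows from classical reductions of normal integrals over polyhedra (Plackett, 1954). Part 2 applies already to $\sigma(\sigma(x))$. So for smooth activations the obstruction appears with two neurons, long before computational hardness matters. The proof is in Appendix C.

## 6 Limitations

Theorem 4.1 concerns formulas valid on an open set of means and covariances. More functions have closed forms on a slice such as $\mu=0$. The theorem says nothing about the length or numerical stability of a formula, and it does not obstruct accurate approximation. We do not classify the functions gained by allowing, for example, hypergeometric functions of $\mu$. Theorem 7.2 shows that logistic and softmax are not among them.

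## 7 Extensions

### 7.1 Fewer special functions

Kuang and Lin accept $\Phi_2$ as a basic function and evaluate it by quadrature. The means of their activations need only $\Phi$, so one might hope that the covariances simplify as well.

**Theorem 7.1.** For probit, GeLU, ReLU and Heaviside, there is no open set on which $K_\sigma$ can be obtained from its arguments by algebraic operations, $\exp$, $\log$ and the univariate $\Phi$, however these are nested.

Appendix D proves this by comparing symmetries. For any such expression, all commutators of symmetries commute with each other. For $\Phi_2$ they do not.

### 7.2 More special functions

A function of one variable is *differentially algebraic* if it satisfies a nonzero polynomial equation in the variable, the function and its derivatives. This class is closed under algebraic operations, differentiation, integration, composition and inversion. It contains the Bessel, hypergeometric, elliptic and Painlevé functions with fixed parameters.

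**Theorem 7.2.**

1. Let $\sigma(x)=\sum_{j=0}^Jx^jR_j(e^x)$, where the rational functions $R_j$ have no poles in $(0,\infty)$ and at least one has a nonzero pole. For every fixed $\nu>0$, the function $\mu\mapsto M_\sigma(\mu;\nu)$ is not differentially algebraic.
2. Let $f=e^{x_1}/\sum_{j=1}^ne^{x_j}$ with $n\geq2$. For every fixed $\Sigma\succ0$ and almost every $(\mu_2,\dots,\mu_n)$, the function $\mu_1\mapsto M_f(\mu;\Sigma)$ is not differentially algebraic.

Part 1 covers logistic, SiLU and Mish directly, tanh by rescaling, and softplus by differentiation. The proof is in Appendix E.

## 8 Novelty and significance

Earlier work supplied closed forms for particular activations and differential equations for the moments of holonomic ones. To our knowledge, Theorem 4.1 is the first necessary and sufficient condition for a closed form. It shows that reduction by Stein's identity and Gaussian equations is a complete method: whenever a Liouvillian formula exists, some finite sequence of applications of (3) produces one. It also identifies which activations can be added to exact moment matching, and Theorem 7.2 answers the closed-form question for softmax in the negative.

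## References

- V. M. Buchstaber and E. Yu. Netay (2014). Differential-algebraic solutions of the heat equation. arXiv:1405.0926.
- G. W. Cherry (1985). Integration in finite terms with special functions: the error function. *J. Symbolic Comput.* 1.
- J. Daunizeau (2017). Semi-analytical approximations to statistical moments of sigmoid and softmax mappings of normal variables. arXiv preprint.
- B. J. Frey and G. E. Hinton (1999). Variational learning in nonlinear Gaussian belief networks. *Neural Comput.* 11.
- I. Han et al. (2022). Fast neural kernel embeddings for general activations. *NeurIPS*.
- C. Hardouin and M. F. Singer (2008). Differential Galois theory of linear difference equations. *Math. Ann.* 342.
- E. R. Kolchin (1968). Algebraic groups and algebraic dependence. *Amer. J. Math.* 90.
- T. Koyama and A. Takemura (2015). Calculation of orthant probabilities by the holonomic gradient method. *Japan J. Indust. Appl. Math.* 32.
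- S. Kuang and X. Lin (2026). Exact Gaussian moment matching for residual networks: a second-order method. arXiv:2601.22307.
- D. Pirjol (2013). The logistic-normal integral and its generalizations. *J. Comput. Appl. Math.* 237.
- R. L. Plackett (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- G. Pólya (1926). On an integral function of an integral function. *J. London Math. Soc.* 1.
- J. F. Ritt (1948). *Integration in Finite Terms*. Columbia University Press.
- A. Sakoda and N. Takayama (2024). An application of the holonomic gradient method to the neural tangent kernel. arXiv:2410.23626.
- M. F. Singer, B. D. Saunders and B. F. Caviness (1985). An extension of Liouville's theorem on integration in finite terms. *SIAM J. Comput.* 14.
- A. Thompson and M. McCrory (2026). Uncertainty propagation through trained multi-layer perceptrons: exact analytical results. arXiv:2601.16830.
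- J. Weiss, M. Tabor and G. Carnevale (1983). The Painlevé property for partial differential equations. *J. Math. Phys.* 24.
- T. J. Wieczorek, L. de Andrade, T. Möllenhoff and M. Rohrbach (2026). Towards Monte Carlo uncertainty in one forward pass. arXiv:2606.16214.
- O. Wright, Y. Nakahira and J. M. F. Moura (2024). An analytic solution to covariance propagation in neural networks. *AISTATS*.

## A Preliminaries: solvable elements

*Proof of Lemma 2.3.* For part 1, we prove by induction on the height of $g$ that if a submodule $N$ consists of solvable elements, so does $N+\mathcal Wg$. Height zero is trivial. Otherwise choose $Y$ such that each $Y_ig$ has smaller height. Applying the induction hypothesis $n$ times shows that $N'=N+\sum_i\mathcal WY_ig$ consists of solvable elements. For $g'\in N'$ and $P\in\mathcal W$,
$$Y_i(g'+Pg)\in N'+[Y_i,P]g.$$
The commutator $[Y_i,P]$ has smaller total degree in $(x,\nabla)$ than $P$, and vanishes if $P$ is constant. Induction on this degree shows that $g'+Pg$ is solvable. Applying the claim twice proves part 1.

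Part 2 follows by induction on the height of $\pi(g)$, since $\pi(Y_ig)=Y_i\pi(g)$.

For part 3, combine height-reducing systems for $g$ and $h$ into a block-diagonal system, and induct on the sum of the two heights. ∎

*Proof of Lemma 2.4.* Put $\hat x_i=\mu_i+\sum_j\Sigma_{ij}\partial_j$. Then $[\partial_i,\hat x_j]=\mathbf 1_{i=j}$, and $[\hat x_i,\hat x_j]=0$ because $\Sigma$ is symmetric. So (2) is an action. It preserves (1) because
$$[D_{jl},\hat x_i]=\mathbf 1_{i=j}\partial_l+\mathbf 1_{i=l}\partial_j=[\partial_j\partial_l,\hat x_i].$$
The Gaussian density $p(x;\mu,\Sigma)$ is caloric and satisfies $\partial p=-\nabla p$ and $(\mu+\Sigma\partial)p=xp$. Pairing these identities with $f$ shows that $M_f$ is caloric and that $f\mapsto M_f$ is $\mathcal W$-linear.

For fixed $\Sigma$, the function $M_f$ is entire in $\mu$. Up to a nonvanishing factor and a linear change of variable, it is the Fourier–Laplace transform of the tempered distribution $fe^{-x^\top\Sigma^{-1}x/2}$. So if $M_f$ vanishes on an open set, then $f=0$. ∎

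## B Proof of the classification

Clearly (a) implies (b) in Theorem 4.1. We prove that (c) implies (a) and that (b) implies (c).

### B.1 Solvable functions have closed forms

We show by induction on height that every polydisc as in Definition 2.1 contains a smaller one on which $M_f$ has a closed form. Choose $Y$ reducing the height of $f$. After shrinking the polydisc and concatenating towers, all $M_{Y_if}$ lie in one tower field $k$.

By (3), $\partial_iM_f\in kM_f+k$. By (1), the same holds for $D_{ij}M_f$. Thus $dM_f=M_f\,\omega+\eta$ for one-forms $\omega,\eta$ with coefficients in $k$. If $M_f\in k$, we are done. Otherwise
$$0=d^2M_f=M_f\,d\omega+\eta\wedge\omega+d\eta$$
forces $d\omega=0$. On a smaller polydisc avoiding the poles, let $\theta=\exp\int\omega$. Then $\theta$ is exponential over $k$. Since $d(M_f/\theta)=\eta/\theta$, the quotient $M_f/\theta$ is primitive over $k(\theta)$. ∎

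### B.2 Setting for the converse

Let $\Omega$ be an algebraic closure of the field of meromorphic functions on $U$. The derivations in $\Delta=\{\partial_i,D_{ij}\}$ extend uniquely to $\Omega$ and still commute. Their common kernel is $\mathbb C$, as one sees by differentiating a minimal polynomial. Through (2), $\Omega$ is a $\mathcal W$-module. A bar denotes algebraic closure within $\Omega$. Put
$$F=\{y\in\Omega:\partial_1y=\dots=\partial_ny=0\}.$$
This field is algebraically closed and $\Delta$-stable, and it contains all meromorphic functions of $\Sigma$. The $\mu_i$ are algebraically independent over it.

For a $\Delta$-stable field $k\subset\Omega$, define
$$\mathcal H(k)=\{v\in\Omega\setminus\{0\}: v\text{ is caloric and }Dv/v\in k\text{ for all }D\in\Delta\}.$$
Note that $v$ itself need not lie in $k$. Write $r_D=Dv/v$, abbreviated to $r_i$ for $D=\partial_i$ and to $r_{ij}$ for $D=D_{ij}$. Then
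$$Dr_{D'}=D'r_D,\qquad r_{ij}=\partial_ir_j+r_ir_j.\tag{4}$$

We will factor $v=Pw$ and write $p_D=DP/P$ and $s_D=Dw/w$, with the same abbreviations. Since $r_D=p_D+s_D$,
$$s_{ij}-s_is_j=\partial_ir_j+s_ip_j+p_is_j+p_ip_j-p_{ij},\tag{5}$$
$$\partial_is_{jl}=D_{jl}s_i.\tag{6}$$

We use a standard consequence of the Riemann–Hurwitz formula.

**(RH)** Let $\kappa$ be algebraically closed of characteristic zero, and let $\theta$ be transcendental over $\kappa$. A finite extension of $\kappa(\theta)$ that is unramified away from $\infty$ is trivial. One that is unramified away from $0$ and $\infty$ equals $\kappa(\theta^{1/e})$ for some $e\geq1$.

### B.3 Local structure

**Lemma B.1.** Let $\kappa\subset\Omega$ be algebraically closed and $\Delta$-stable. Let $\tau\in\Omega\setminus\kappa$ satisfy $D\tau\in\kappa[\tau]$ for all $D\in\Delta$, and suppose that some $\partial_i\tau$ has constant term $c\ne0$. Let $v\in\mathcal H(\overline{\kappa(\tau)})$. For every $\kappa(\tau)$-embedding of $\overline{\kappa(\tau)}$ into the Puiseux series in $\tau$ over $\kappa$, there is $m\in\{0,1\}$ such that
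$$r_D-m\,D\tau/\tau\in\kappa[[\tau]]\qquad\text{for all }D\in\Delta.$$

*Proof.* The derivations act termwise on Puiseux series. They commute with the embedding, because extensions of derivations to algebraic extensions are unique. Each $D$ preserves $\kappa[[\tau]]$, preserves exponents modulo $\mathbb Z$, and lowers exponents by at most one. If $y$ has leading term $b\tau^q$ with $q\neq0$, then $\partial_iy$ has leading term $qcb\tau^{q-1}$.

Put $r=r_i$. By (4),
$$D_{ii}r=\partial_i^2r+\partial_i(r^2).\tag{7}$$
Suppose that $r$ has leading term $b\tau^q$ with $q<0$. The two terms on the right of (7) begin with $q(q-1)c^2b\tau^{q-2}$ and $2qcb^2\tau^{2q-1}$. Both exponents are below $q-1$, so these terms must cancel. This gives $q=-1$ and $b=c$. Set $m=1$ in this case, and $m=0$ if $r$ has no negative exponent.

Write $r=r'+r''$, where $r'$ collects the terms with integer exponents. Suppose that $r''$ has a leading term $b\tau^q$. Then $q>-1$, so
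$$2r'r''+(r'')^2=2mcb\tau^{q-1}+\text{higher terms}.$$
The coefficient of $\tau^{q-2}$ is zero on the left of (7) and equals $(q-1)(q+2m)c^2b$ on the right. Since $q\notin\mathbb Z$, this is a contradiction. Thus $r''=0$, which proves the claim for $D=\partial_i$.

For general $D$, put $y=r_D-mD\tau/\tau$. By (4),
$$\partial_iy=D(r-m\,\partial_i\tau/\tau)\in\kappa[[\tau]].$$
Remove from $y$ its terms with exponents in $\{0,1,2,\dots\}$. The derivative of the remainder is still in $\kappa[[\tau]]$. But a nonzero remainder with leading exponent $q$ has a derivative with leading exponent $q-1\notin\{0,1,2,\dots\}$. So the remainder is zero. ∎

### B.4 The bottom of the tower

**Lemma B.2.** Every $v\in\mathcal H(\overline{F(\mu)})$ is solvable.

*Proof. Step 1: the $r_D$ are rational.* Let $\kappa_i=\overline{F(\mu_j:j\ne i)}$, a $\Delta$-stable field on which $\partial_i$ vanishes. Lemma B.1 applies to $\tau=\mu_i-a$ for every $a\in\kappa_i$. So the $r_D$ generate an extension of $\kappa_i(\mu_i)$ that is unramified at all finite points. By (RH), $r_D\in\kappa_i(\mu_i)$ for every $i$.

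Multiply $r_D$ by a nonzero polynomial to obtain an element $y$ integral over $F[\mu]$. Since $\kappa_i[\mu_i]$ is integrally closed, it contains $y$. Thus a power of each $\partial_i$ kills $y$, and Taylor's formula gives $y\in F[\mu]$. Hence $r_D\in F(\mu)$.

*Step 2: remove the poles.* Let $g\in F[\mu]$ be irreducible. Choose $i$ with $\partial_ig\ne0$, and a root $a\in\kappa_i$ of $g$ as a polynomial in $\mu_i$. This root is simple, so on $F(\mu)$ the order in $\tau=\mu_i-a$ equals the order along $g$. By Lemma B.1, there is $m_g\in\{0,1\}$ such that no $r_D-m_gDg/g$ has a pole along $g$.

If $m_g=1$, then $r_i$ has a pole along $g$. So $P=\prod g^{m_g}$, taken over irreducibles up to scalars, is a finite product. For $w=v/P$, all $s_D$ lie in $F[\mu]$.

*Step 3: the remaining factor is Gaussian.* Use total degree in $\mu$, extended to rational functions. Each $\partial_i$ lowers it by at least one, and no $D_{ij}$ raises it. Let $d=\max_i\deg s_i$. By (5),
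$$\deg(s_{ij}-s_is_j)\le\max(d-1,0).$$
Suppose $d\ge2$, and choose $j$ with $\deg s_j=d$. Then $\deg s_{jj}=2d$, so some $\partial_is_{jj}$ has degree $2d-1>d$. This contradicts (6).

Therefore the vector $s=(s_i)$ equals $A\mu+b$, with $A$ and $b$ over $F$. The matrix $A$ is symmetric because $\partial_is_j=\partial_js_i$. Moreover $s_{jl}-s_js_l\in F$.

*Step 4: find a system with constant coefficients.* Fix $D=D_{jl}$, and put $S=D\Sigma=e_je_l^\top+e_le_j^\top$. Equation (6) now reads $Ds=ASs$, that is,
$$DA=ASA,\qquad Db=ASb.$$
So the $n\times(2n+1)$ matrix
$$T=(\,I+A\Sigma,\ -A,\ -b\,)$$
satisfies $DT=AST$. It has rank $n$, since its first block plus its second block times $\Sigma$ is $I$.

Let $GT=(\alpha,\beta,\gamma)$ be the reduced row echelon form of $T$, with $G\in\mathrm{GL}_n(F)$. The rows of $D(GT)$ lie in the row space of $GT$ and vanish in the pivot columns, so they are zero. Hence $\alpha,\beta,\gamma$ have entries in $\mathbb C$. Since $\alpha+\beta\Sigma=G$ is invertible, they define a Gaussian system $Y$.

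Under (2), $Y$ acts as $G(\partial-A\mu-b)$. For $Q\in F[\mu]$ this gives $Y(wQ)=wG\,\partial Q$, which lowers the degree of $Q$. Thus $v=wP$ is solvable. ∎

### B.5 One step of the tower

**Lemma B.3.** Let $k\supset F(\mu)$ be algebraically closed and $\Delta$-stable, and let $\theta\in\Omega\setminus k$ be primitive or exponential over $k$. If every element of $\mathcal H(k)$ is solvable, so is every $v\in\mathcal H(\overline{k(\theta)})$.

*Proof. Step 1: remove branching and poles.* Let $a\in k$, with $a\ne0$ in the exponential case, and put $\tau=\theta-a$. If every $\partial_i\tau\in k[\tau]$ had constant term zero, then $\theta-a\in F$ in the primitive case and $\theta/a\in F$ in the exponential case. Both contradict $\theta\notin k$. So Lemma B.1 applies at every such $a$.

By (RH), the $r_D$ lie in $k(\theta)$ in the primitive case and in some $k(\theta^{1/e})$ in the exponential case. In the latter case, replace $\theta$ by $\theta^{1/e}$, which is again exponential.

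Lemma B.1 now supplies exponents $m_a\in\{0,1\}$, nonzero only at the finitely many poles of the $r_i$. Put $P=\prod_a(\theta-a)^{m_a}$ and $w=v/P$. All $s_D$ then lie in $k[\theta]$ in the primitive case and in $k[\theta,\theta^{-1}]$ in the exponential case.

*Step 2: all $s_D$ lie in $k$.* No derivation in $\Delta$ raises the degree in $\theta$ of a rational function, so $\deg p_D\le0$. Suppose that $d=\max_i\deg s_i\ge1$, and let $a_i$ be the coefficient of $\theta^d$ in $s_i$. Choose any $j$ with $a_j\ne0$. By (5),
$$s_{jj}=a_j^2\theta^{2d}+b\theta^{2d-1}+\cdots\qquad(b\in k).$$
By (6), each $\partial_is_{jj}$ has degree at most $d$.

In the exponential case, the derivations preserve each line $k\theta^q$. Hence $a_j^2\theta^{2d}\in F$, a contradiction.

In the primitive case, the coefficient of $\theta^{2d}$ in (6) gives $a_j\in F$. Since $j$ was any index with $a_j\neq0$, all $a_i$ lie in $F$. The coefficient of $\theta^{2d-1}$ gives
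$$\partial_i(2d\,a_j^2\theta+b)=h_i,$$
where $h_i=0$ if $d\geq2$ and $h_i=D_{jj}a_i$ if $d=1$. In both cases $h_i\in F$. Therefore
$$2d\,a_j^2\theta+b-\sum_ih_i\mu_i\in F,$$
which puts $\theta$ in $k$, again a contradiction.

Thus $\deg s_i\le0$, and (5) gives $\deg s_{ij}\le0$. In the exponential case, repeat the argument with the degree in $\theta^{-1}$. We conclude that $s_D\in k$ for all $D$.

*Step 3: descend.* In the exponential case, each line $wk\theta^q$ is $\Delta$-stable. So each nonzero monomial of $v=wP$ is caloric and belongs to $\mathcal H(k)$. Their sum is solvable by Lemma 2.3(1).

In the primitive case, let $N_q$ be the $\mathcal W$-module of caloric elements $wQ$ with $Q\in k[\theta]$ and $\deg Q\le q$. Set $N_{-1}=0$. The map
$$w(a\theta^q+\text{lower terms})\longmapsto wa$$
commutes with $\Delta$ and with multiplication by $k$. It is therefore $\mathcal W$-linear on $N_q$, with kernel $N_{q-1}$ and image in $\mathcal H(k)\cup\{0\}$. By Lemma 2.3(2) and induction on $q$, every element of every $N_q$ is solvable. This includes $v$. ∎

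### B.6 Conclusion

Suppose that $M_f\neq0$ has a weak closed form. Adjoin $F$ to each field of its tower and take algebraic closures. The new tower starts at $\overline{F(\mu)}$, and each nontrivial step has the form in Lemma B.3.

The last field $k$ contains $M_f$, so $M_f\in\mathcal H(k)$. By Lemmas B.2 and B.3, $M_f$ is solvable. Since $f\mapsto M_f$ is injective and $\mathcal W$-linear, $f$ is solvable. This proves Theorem 4.1. ∎

## C Supplement to §4 and §5

*Proof of Corollary 4.2.* The equivalence of (a) and (c) is Theorem 4.1 with $n=1$, and (b) clearly implies (a).

Assume (c), and remove the real zeros of the factors with $\alpha_j=0$. On each remaining interval, solve the equations $(\alpha\nabla+\beta x+\gamma)g=h$ successively. If $\alpha=0$, then $g=h/(\beta x+\gamma)$. Otherwise $g=e^q\int\alpha^{-1}e^{-q}h$, where $q'=-(\beta x+\gamma)/\alpha$. This gives (d).

Assume (d). Solvable functions on an interval are closed under:

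- sums and multiplication by polynomials, by Lemma 2.3;
- antiderivatives and division by $x-c$, by definition;
- multiplication by $e^q$ with $\deg q\leq2$, because $e^qYe^{-q}=Y-\alpha q'$ is again a Gaussian system.

So $\sigma$ is solvable as a distribution on the complement of the breakpoints. Some product of Gaussian operators therefore sends $\sigma$ to a distribution supported on the breakpoints $c_j$. A power of $\prod_j(x-c_j)$ kills that distribution, which gives (c).

Finally, the class (d) is closed under products. This follows by induction on the total number of integrations, since $UV$ is an antiderivative of $U'V+UV'$. Thus (d) makes every $x^a\sigma^b$ solvable. Lemma 2.3(3) and Theorem 4.1 give closed forms for all mixed moments, and hence for $K_\sigma$ and $L_\sigma$. This is (b). ∎

*Proof of Corollary 5.1.* In part 1, products of neurons are piecewise polynomial on finitely many polyhedra. Apply Example 2 and Theorem 4.1.

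For part 2, we first show by induction on height that a solvable entire function satisfies $|f(x)|\le Ce^{C|x|^2}$ on $\mathbb C^n$. Suppose that all $Y_if$ satisfy such a bound. If $\alpha$ is invertible, apply Grönwall's inequality along rays to
$$\nabla f=\alpha^{-1}\big(Yf-(\beta x+\gamma)f\big).$$
If $\alpha$ is singular, then $\ell f$ satisfies the bound for some nonconstant affine function $\ell$. The maximum principle, on discs of fixed radius transverse to $\{\ell=0\}$, gives the bound for $f$.

Now $h$ is entire and has infinitely many nonzero homogeneous components. Choose $e\in\mathbb C^n$ outside their zero sets, so that $t\mapsto h(te)$ is not a polynomial. Pólya (1926) proved that if a composition of entire functions has finite order, then the inner function is a polynomial or the outer function has order zero. Sine has order one, and probit and GeLU have order two. So $\sigma(h(te))$ has infinite order, and $\sigma\circ h$ is not solvable. Apply Theorem 4.1. ∎

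## D Supplement to §7.1

We work in $\Omega$ with $n=2$. Let $\epsilon=1$ for probit and GeLU, and $\epsilon=0$ for ReLU and Heaviside. Put
$$h_i=\frac{\mu_i}{\sqrt{\epsilon+\Sigma_{ii}}}\ \ (i=1,2),\qquad \rho=\frac{\Sigma_{12}}{\sqrt{(\epsilon+\Sigma_{11})(\epsilon+\Sigma_{22})}},$$
$$h_3=\frac{h_2-\rho h_1}{\sqrt{1-\rho^2}},\qquad h_4=\frac{h_1-\rho h_2}{\sqrt{1-\rho^2}}.$$
Write $\psi_j=\phi(h_j)$, $\Psi_j=\Phi(h_j)$ and $B=\Phi_2(h_1,h_2;\rho)$. Then $\psi_1\psi_3=\psi_2\psi_4$ and
$$dB=\Psi_3\psi_1\,dh_1+\Psi_4\psi_2\,dh_2+\frac{\psi_1\psi_3}{\sqrt{1-\rho^2}}\,d\rho.\tag{8}$$

Let $k_0=\overline{\mathbb C(\mu,\Sigma)}$. In each of the four formulas of Kuang and Lin (2026), $K_\sigma$ is a nonzero polynomial multiple of $B$ plus an element of
$$k_1=\overline{k_0(\psi_1,\dots,\psi_4,\Psi_1,\dots,\Psi_4)}.$$
So suppose, for a contradiction, that $B$ lies in a field $k$ obtained from $k_1$ by successively adjoining transcendental elements $e^a$, $\log a$ or $\Phi(a)$, and taking algebraic closures. We may assume that $\phi(a)$ is present before $\Phi(a)$ is adjoined.

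*Step 1: independence.* The elements $\psi_1,\psi_2,\psi_3,\Psi_1,\dots,\Psi_4$ are algebraically independent over $k_0$. We use the Kolchin–Ostrowski theorem (Kolchin, 1968). In an extension without new constants, algebraically dependent exponentials have a nontrivial Laurent monomial in the base field, and algebraically dependent primitives have a nontrivial constant linear combination in the base field.

A nontrivial monomial in $\psi_1,\psi_2,\psi_3$ is a constant times the exponential of a nonzero quadratic form in $\mu$, so it is not algebraic. Next suppose that $\sum_jc_j\Psi_j=y\in k_0(\psi_1,\psi_2,\psi_3)$. Expand $y$ as an iterated Laurent series in $\psi_1,\psi_2,\psi_3$. The four $\psi_j$ are distinct monomials, and the derivations preserve the $k_0$-span of each monomial. Comparing terms gives $c_j\,d\Psi_j=d(a_j\psi_j)$ for some $a_j\in k_0$. Since $\Phi$ is not elementary, by Liouville's theorem, $c_j=0$.

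*Step 2: symmetries.* Call a derivation of a field a *symmetry* if it kills $k_0$ and commutes with $\Delta$. By Step 1, $k_1$ has symmetries $\eta_j=\partial/\partial\Psi_j$, and a symmetry $\zeta$ with $\zeta\psi_j=\psi_j$ and $\zeta\Psi_j=\Psi_j$ for all $j$. They satisfy $[\eta_j,\zeta]=\eta_j$.

If $y\neq0$ and $dy=y\,dg$, then for every symmetry $\xi$ the element
$$c_{y,g}(\xi)=\xi y/y-\xi g$$
is killed by $\Delta$, so it lies in $\mathbb C$. Every symmetry of $k_1$ extends to $k$. It extends uniquely across algebraic steps, and across transcendental steps by
$$\xi e^a=e^a\xi a,\qquad \xi\log a=\frac{\xi a}{a},\qquad \xi\Phi(a)=\phi(a)\xi a+c_{\phi(a),-a^2/2}(\xi)\,\Phi(a).$$
Direct differentiation shows that each extension commutes with $\Delta$.

*Step 3: commutators commute.* For symmetries $\xi,\xi'$ of $k$,
$$c_{y,g}([\xi,\xi'])=\xi\, c_{y,g}(\xi')-\xi'c_{y,g}(\xi)=0.$$
Thus every commutator $\xi$ of symmetries obeys the chain rule for $\exp$ and $\log$. In particular $\xi\phi(a)=-a\phi(a)\xi a$. It follows that $\xi\Phi(a)-\phi(a)\xi a$ is killed by $\Delta$, and so is constant.

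If $\xi$ and $\xi'$ are both commutators, we obtain
$$[\xi,\xi']\Phi(a)=\xi\big(\phi(a)\xi'a\big)-\xi'\big(\phi(a)\xi a\big)=\phi(a)\,[\xi,\xi']a.$$
So $[\xi,\xi']$ obeys the chain rule for $\exp$, $\log$ and $\Phi$. It kills $k_0$, and hence, by induction up the tower, all of $k$.

*Step 4: contradiction.* Extend $\eta_1,\eta_3,\zeta$ to $k$, and take $\xi=[\eta_1,\zeta]$ and $\xi'=[\eta_3,\zeta]$. On $k_1$ these equal $\eta_1$ and $\eta_3$. By (8), $d(\xi B)=0$ and $d(\xi'B)=d\Psi_1$. Therefore $[\xi,\xi']B=\xi\Psi_1=1$, contradicting Step 3. This proves Theorem 7.1. ∎

## E Supplement to §7.2

*Proof of Theorem 7.2(1).* Fix $\nu>0$, and let $S$ be the shift $\mu\mapsto\mu+\nu$. Completing the square gives
$$M_{e^x\sigma}=e^{\mu+\nu/2}\,SM_\sigma.\tag{9}$$
Suppose that $M_\sigma$ is differentially algebraic. By (9), so is $M_{Q(e^x)\sigma}$ for every polynomial $Q$.

Let $z\ne0$ be a pole of some $R_j$, and let $Q(t)$ be the least common denominator of the $R_j(t)$ divided by $t-z$. Then $Q(e^x)\sigma$ equals $p(x)/(e^x-z)$ plus a polynomial in $x$ and $e^x$, where $p$ is a nonzero polynomial. The second part has an elementary mean. We may therefore assume that $\sigma=p(x)/(e^x-z)$.

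*Step 1: a difference equation.* Put
$$t=e^\mu,\qquad G=\exp\Big(\frac{\mu^2}{2\nu}-\frac{\mu\log z}{\nu}\Big),\qquad\lambda=\frac{e^{\nu/2}}{z}.$$
The functions $\mu,t,G$ are algebraically independent, with $St=e^\nu t$ and $SG=\lambda tG$. Let $y=GM_\sigma$. By (9), $Sy-y=GM_p/z$. Differentiating gives
$$Sy^{(j)}-y^{(j)}=q_jG,$$
where the $q_j\in\mathbb C[\mu]$ are nonzero and have strictly increasing degrees.

*Step 2: the fixed field of $S$ in $E=\mathbb C(\mu,t,G)$ is $\mathbb C$.* Expand a fixed element as a Laurent series $\sum_lh_lG^l$ with $h_l\in\mathbb C(\mu,t)$. Then $(\lambda t)^lSh_l=h_l$. Since $S$ preserves degree in $t$, only $h_0$ can be nonzero. The coefficient $g(\mu)$ of $t^j$ in $h_0$ satisfies $e^{j\nu}g(\mu+\nu)=g(\mu)$. If $g\neq0$, letting $\mu\to\infty$ gives $j=0$. Finally, a periodic rational function is constant.

*Step 3: telescoping.* For some $m$, the functions $y,\dots,y^{(m)}$ are algebraically dependent over $E$. Extend $S$ to $E[Z_0,\dots,Z_m]$ by $SZ_j=Z_j+q_jG$. This preserves the ideal of relations and commutes with each $\partial/\partial Z_j$.

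Choose a monic relation $R$ with least leading monomial in graded lexicographic order. Then $SR-R$ is a relation whose monomials are all smaller, so $SR=R$. Some iterated partial derivative of $R$ has degree exactly one, say $\sum_jc_jZ_j-h$, and it too is fixed by $S$. By Step 2, $c_j\in\mathbb C$. Hence
$$Sh-h=qG,\qquad q=\sum_jc_jq_j\in\mathbb C[\mu]\setminus\{0\}.$$

*Step 4: this equation has no solution.* The coefficient $h_1\in\mathbb C(\mu,t)$ of $G$ in the Laurent expansion of $h$ satisfies
$$\lambda t\,Sh_1-h_1=q.\tag{10}$$
Let $b\in\mathbb C(\mu)[t]$ be the denominator of $h_1$ with powers of $t$ removed, normalized to have constant term one. The corresponding denominator of $Sh_1$ is $Sb$, so (10) gives $Sb=b$. By Step 2, $b=1$.

Thus $h_1$ is a nonzero Laurent polynomial in $t$, with lowest and highest exponents $l_0\le l_1$. The left side of (10) has nonzero terms in the two distinct degrees $l_0$ and $l_1+1$. The right side has a term only in degree zero. This is a contradiction. ∎

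*Proof of Theorem 7.2(2).* An entire function $u(\mu_1)$ is differentially algebraic exactly when, for some finite set of distinct monomials in $\mu_1,u,u',\dots$, their Wronskian vanishes identically. There are countably many such sets.

Suppose that $M_f$ is differentially algebraic in $\mu_1$ for a set of $(\mu_2,\dots,\mu_n)$ of positive measure. Then one of these Wronskians vanishes on a set of $\mu$ of positive measure, and by analyticity it vanishes everywhere.

Set $\mu_2=0$ and let $\mu_3,\dots,\mu_n\to-\infty$. Every $x_1$-derivative of $f$ is a polynomial in $f$, hence bounded. By dominated convergence, $M_f$ and all its $\mu_1$-derivatives converge to those of
$$M_{\mathrm{logistic}}(\mu_1;\ \Sigma_{11}+\Sigma_{22}-2\Sigma_{12}).$$
The same Wronskian therefore vanishes for this function, contradicting part 1. ∎
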